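\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}

\title{The shortest certificates of non-copositivity have worst-case complexity $\big(\sqrt{2/27}+o(1)\big)\,L^{3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Oh{\mathcal{O}}
\renewcommand\epsilon{\varepsilon}
\newcommand{\ve}[1]{\mathbf{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\maketitle

\begin{abstract}
A non-negative vector $\ve{x}$ with $\ve{x}^TM\ve{x}<0$ certifies that the symmetric matrix $M$ is not copositive. Vilkas proved that a non-copositive integer matrix of binary encoding length $L$ has a certificate of at most $17\,L^{3/2}$ bits. He gave a linear lower bound and left open whether the exponent $\frac32$ is tight. We determine the worst case asymptotically: $(\sqrt{2/27}+o(1))\,L^{3/2}$ bits are always sufficient and sometimes necessary, where $\sqrt{2/27}\approx0.272$. The constant is the same whether the coordinates are written as fractions, as mixed numbers or as binary expansions, and it doubles if they have to be integers. We also determine how the worst case depends on the dimension.
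\end{abstract}

\section{Introduction}

To a symmetric matrix $M=(m_{ij})\in\R^{n\times n}$ we associate the quadratic form $Q(\ve{x})=\ve{x}^TM\ve{x}$. A \emph{certificate} for $M$ is a vector $\ve{x}\in\R^n_{\geq0}$ with $Q(\ve{x})<0$, and $M$ is \emph{copositive} if it has no certificate. The certificates can form a very thin cone. For
$$M=\begin{pmatrix}N&-1\\-1&0\end{pmatrix}$$
with $N>0$, they are the vectors with $0<x_1<2x_2/N$, and writing one down takes about $\log_2N$ bits. We ask how many bits are needed in general, in terms of the encoding length $L$ of an integer matrix $M$.

The existence of a certificate is an NP-complete property, by a theorem of Murty and Kabadi \cite{MK}; membership in NP was extended to general quadratic programming by Vavasis \cite{Vav}. Starting from the arguments in \cite{MK}, Vilkas \cite{Vil} rounded a minimizer of $Q$ on the unit cube and obtained a certificate of at most $17\,L^{3/2}$ bits, or $10\,L^{3/2}$ bits if binary expansions are used. He also exhibited matrices that require about $L/3$ bits, and left open whether his bound of order $L^{1+\delta}$ in dimension $n=\Oh(L^\delta)$ is tight for $0<\delta\leq\frac12$. We know of no later improvement of these bounds.

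Here the leading constant is lowered to $\sqrt{2/27}$, and matrices are constructed which show that neither this constant nor the exponent can be lowered any further. The same matrices answer the question of tightness for every $\delta$.

\section{Finding the simplest certificates}

Logarithms are to base 2, and all constants implied by $\Oh$ are absolute. For $a\in\Z$ let $\beta(a):=\lceil\log(|a|+1)\rceil$. Thus $|a|+1\leq2^{\beta(a)}$, and $\beta(a)\leq\log|a|+1$ if $a\neq0$. As in \cite{Vil}, the encoding length of a symmetric matrix $M\in\Z^{n\times n}$ is
$$\sum_{i\leq j}\big(\beta(m_{ij})+1\big)=\frac{n(n+1)}2+B(M),\quad\text{where }B(M):=\sum_{i\leq j}\beta(m_{ij}).$$

The \emph{complexity} of a non-negative rational vector is the sum of the costs of its coordinates. An integer $w$ costs $1+\beta(w)$ bits. Since we are after the leading constant, we must say how other numbers are stored. Let $w=p/q\notin\Z$ be in lowest terms, with $p=hq+r$ and $0<r<q$. We consider four formats:
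\begin{center}
\begin{tabular}{l|l}
format & cost of $w\notin\Z$\\ \hline
fraction & $1+\beta(p)+\beta(q)$\\
mixed & $1+\beta(h)+\beta(r)+\beta(q)$\\
dyadic & $1+\beta(h)+j$ if $q=2^j$, and $\infty$ otherwise\\
integer & $\infty$
\end{tabular}
\end{center}
The first three will be called \emph{rational}. The constants $17$ and $10$ in \cite{Vil} refer to the mixed and the dyadic format, respectively. Conventions that differ by a bounded number of bits per coordinate change the complexity by $\Oh(n)$ and do not affect the asymptotic formulas below.

Fix a format. Let $C(n,L)$ be the least number such that every symmetric, non-copositive $M\in\Z^{n\times n}$ of encoding length at most $L$ has a certificate of complexity at most $C(n,L)$. Such matrices exist precisely if the integer
$$B:=L-\frac{n(n+1)}2$$
is positive, which we assume throughout. Put $C(L):=\max_nC(n,L)$. Our main result reads as follows.

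\begin{theorem}\label{main}
Let $L\geq2$.
\begin{enumerate}[(i)]
\item In each of the three rational formats,
$$\sqrt{\tfrac2{27}}\,L^{3/2}-\Oh(L^{4/3})\ \leq\ C(L)\ \leq\ \sqrt{\tfrac2{27}}\,L^{3/2}+\tfrac12L\log L+\tfrac52L.$$
In the fraction and dyadic formats, $\Oh(L^{4/3})$ can be replaced by $\Oh(L\log L)$.
\item In the integer format,
$$\sqrt{\tfrac8{27}}\,L^{3/2}-\Oh(L)\ \leq\ C(L)\ \leq\ \sqrt{\tfrac8{27}}\,L^{3/2}+3.$$
\end{enumerate}
\end{theorem}

It will be deduced from a statement that keeps track of the dimension.

\begin{theorem}\label{dim}
For all $n\geq2$ and $B\geq1$,
$$C(n,L)=\begin{cases}
\frac12nB+\Oh\big(B\log n+n^2\log n\big)&\text{in the fraction and dyadic formats,}\\[2pt]
\frac12nB+\Oh\big(n^{2/3}B+n^2\log n\big)&\text{in the mixed format,}\\[2pt]
(n-1)B+\Oh(n^2)&\text{in the integer format.}
\end{cases}$$
\end{theorem}

The proof is split into lemmas. Those in this section give the upper bounds, and those in the next give the lower bounds.

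Call a symmetric matrix of order $d\geq2$ \emph{minimal} if it is not copositive but all its proper principal submatrices are. Such matrices were studied by Cottle, Habetler and Lemke \cite{CHL} and by V\"aliaho \cite{Val}. The first lemma belongs to that theory, and its proof is included for completeness. We write $\lVert\cdot\rVert$ for the Euclidean norm and its operator norm, $\adj$ for the adjugate, and $\ve{e}_i$ for the unit vectors.

\begin{lemma}\label{minimal}
Let $M\in\R^{d\times d}$ be minimal.
\begin{enumerate}[(a)]
\item If $\ve{x}\in\R^d$ and $Q(\ve{x})<0$, then $\ve{x}$ or $-\ve{x}$ has only positive coordinates. In particular, all proper principal submatrices of $M$ are positive semi-definite.
\item The eigenvalues of $M$ are $\lambda_1,\dots,\lambda_{d-1}$ and $-\nu$, with $\lambda_1\geq\dots\geq\lambda_{d-1}\geq\nu>0$. Hence $\det M<0$ and $\lVert\adj M\rVert=\lambda_1\cdots\lambda_{d-1}=:\Lambda$.
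\end{enumerate}
\end{lemma}

\begin{proof}
(a) By minimality, no certificate has a zero coordinate. Fix a certificate $\ve{p}$ and choose the sign of $\ve{x}$ so that $\ve{p}^TM\ve{x}\leq0$. Then $Q$ is negative on the segment from $\ve{p}$ to $\ve{x}$. If $\ve{x}$ had a non-positive coordinate, the first point of this segment with a zero coordinate would be a certificate, which is impossible.

(b) If $M\ve{v}=\ve{0}$ with $\ve{v}\neq\ve{0}$, then $Q$ is negative on the line $\ve{p}+\R\ve{v}$. This line meets a coordinate hyperplane, contradicting (a). So $M$ is invertible. As $Q$ is non-negative on a hyperplane, exactly one eigenvalue is negative. Let $\ve{v},\ve{v}'$ be unit eigenvectors for $-\nu$ and $\lambda_{d-1}$. The two vectors $\ve{v}\pm\ve{v}'$ are orthogonal, and $Q$ takes the value $\lambda_{d-1}-\nu$ at both. By (a), two vectors with negative value are never orthogonal, so $\lambda_{d-1}\geq\nu$. The last assertion follows from $\adj M=\det M\cdot M^{-1}$.
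\end{proof}

For integer matrices, this gives a bound on the adjugate in which every bit of the matrix is counted at most once.

\begin{lemma}\label{adjugate}
Let $M\in\Z^{d\times d}$ be minimal with $B(M)\leq B$. Then $\Lambda<2^B$. If $d\geq3$, then moreover all $m_{ii}\geq1$, and $\Pi:=m_{11}\cdots m_{dd}$ satisfies
$$\Pi<2^{B-2}\quad\text{and}\quad|(\adj M)_{ij}|\leq\frac{4\,\Pi}{\sqrt{m_{ii}m_{jj}}}\quad\text{for all }i,j.$$
\end{lemma}

\begin{proof}
For $d=2$ we have
$$\Lambda=\lambda_1\leq|m_{11}|+|m_{12}|+|m_{22}|<\prod_{i\leq j}(|m_{ij}|+1)\leq2^B.$$

Let $d\geq3$. Every row has a non-zero off-diagonal entry, since otherwise the corresponding coordinate of a certificate could be set to zero. The principal $2\times2$ submatrices are positive semi-definite, so $m_{ii}\geq1$ for all $i$. Also, at least two entries above the diagonal are non-zero, which gives $\Pi<2^{B-2}$.

Let $D$ be the diagonal matrix with entries $\sqrt{m_{ii}}$. The matrix $R:=D^{-1}MD^{-1}$ is minimal and has unit diagonal. Replacing its $i$th row and column by zeros gives a positive semi-definite matrix, and these $d$ matrices add up to $(d-2)R+I$. So the negative eigenvalue of $R$ is at least $-\frac1{d-2}$. Since $R$ has trace $d$, its positive eigenvalues sum to at most $d+\frac1{d-2}=\frac{(d-1)^2}{d-2}$. Lemma \ref{minimal}(b) and the inequality of arithmetic and geometric means yield
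$$\lVert\adj R\rVert\leq\Big(\frac{d-1}{d-2}\Big)^{d-1}\leq4.$$
Now $\adj M=\Pi\,D^{-1}(\adj R)D^{-1}$ gives the bound on the entries, as well as $\Lambda\leq4\Pi<2^B$.
\end{proof}

The adjugate leads to certificates with about $B$ bits per coordinate. To halve this, we use the geometry of numbers, as Cassels \cite{Cas} and Davenport \cite{Dav} did to find small zeros of quadratic forms; see \cite{Fuk} for a survey. The lattice point obtained may be a zero of $Q$ rather than a certificate, but then it is enough to change a single coordinate. Non-negativity is automatic by Lemma \ref{minimal}(a).

\begin{lemma}\label{upper}
Let $n\geq2$, and let $M\in\Z^{n\times n}$ be symmetric and not copositive, with $B(M)\leq B$.
\begin{enumerate}[(a)]
\item There is a certificate with at most one non-integer coordinate whose complexity in each rational format is at most
$$\tfrac12nB+\tfrac12n^2\log n+2n+2B+1.$$
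\item There is an integer certificate of complexity at most $(n-1)B+2n+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smallest principal submatrix that is not copositive, and let $d$ be its order. If $d=1$, a unit vector is a certificate, of complexity $n+1$. Otherwise the submatrix is minimal. We denote it by $M$ again, find a certificate for it and fill in $n-d$ zeros, which cost one bit each.

(a) Minkowski's linear forms theorem \cite[Ch.\ III]{GN} states the following. If $\xi_1,\dots,\xi_d$ are linear forms on $\R^d$ with determinant $\pm1$, and $t_1,\dots,t_d$ are positive numbers with product $1$, then some $\ve{z}\in\Z^d\setminus\{\ve{0}\}$ satisfies $|\xi_i(\ve{z})|<t_i$ for $i<d$ and $|\xi_d(\ve{z})|\leq t_d$.

We apply it to the coordinates in an orthonormal eigenbasis, in which $Q=\sum_{i<d}\lambda_i\xi_i^2-\nu\xi_d^2$, with
$$t_i^2=\frac1{(d-1)\lambda_i}\quad(i<d),\qquad t_d^2=(d-1)^{d-1}\Lambda.$$
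Then $Q(\ve{z})<1$, and hence $Q(\ve{z})\leq0$ by integrality. Since $\lambda_i\geq\nu=|\det M|/\Lambda\geq1/\Lambda$, Lemma \ref{adjugate} gives
$$\lVert\ve{z}\rVert^2\leq\Lambda+(d-1)^{d-1}\Lambda\leq n^n2^B.$$
Therefore
\begin{equation}\label{zbits}
1+\beta(z_i)\leq\tfrac12B+\tfrac12n\log n+2\quad\text{for all }i.
\end{equation}
If $Q(\ve{z})<0$, one of $\pm\ve{z}$ is a certificate by Lemma \ref{minimal}(a), and we are done.

Suppose $Q(\ve{z})=0$. As $M$ is invertible, some coordinate $\mu=(M\ve{z})_i$ is a non-zero integer. Put $\ve{y}:=\ve{z}-\sgn(\mu)\,2^{-B}\ve{e}_i$. From $m_{ii}<2^B$ we get
$$Q(\ve{y})=-2^{1-B}|\mu|+2^{-2B}m_{ii}<0,$$
so one of $\pm\ve{y}$ is a certificate. The number $|y_i|$ has denominator $2^B$, integer part at most $|z_i|$ and numerator less than $2^{\beta(z_i)+B}$. In each rational format it therefore costs at most $2B+1$ bits more than $|z_i|$. Together with (\ref{zbits}) this proves (a).

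(b) If $d=2$, then $Q(\ve{x})=ax_1^2-2bx_1x_2+cx_2^2$ with $a,c\geq0$, $b\geq1$ and $ac<b^2$. The vector $(c,b)^T$ is a certificate if $c>0$, and $(1,a+1)^T$ is one if $c=0$. The resulting complexity is at most $n+B+1$.

Let $d\geq3$. We may assume that $m_{dd}$ is the largest diagonal entry. Let $A$ be $M$ without its last row and column, so that $A$ is positive semi-definite. If $\det A>0$, put $\ve{y}:=(\adj M)\ve{e}_d$. Then $Q(\ve{y})=\det M\det A<0$, and Lemma \ref{adjugate} gives
$$\prod_{i=1}^d|y_i|\leq4^d\,\Pi^{d-1/2}\,m_{dd}^{-d/2}\leq4^d\,\Pi^{d-1}.$$

If $\det A=0$, then $A$ has rank $d-2$, because $M$ is invertible. Hence $\adj A$ is non-zero and positive semi-definite. By Hadamard's inequality its diagonal entries are at most $\Pi/m_{dd}$, so the same bound holds for the absolute values of all its entries. Let $\ve{z}\in\Z^d$ be a non-zero column of $\adj A$ with a zero appended. Then $M\ve{z}=\mu\ve{e}_d$ for an integer $\mu\neq0$, and $Q(\ve{z})=0$. The vector $\ve{y}:=m_{dd}\ve{z}-\sgn(\mu)\ve{e}_d$ satisfies $Q(\ve{y})=m_{dd}(1-2|\mu|)<0$ and $\prod_i|y_i|\leq\Pi^{d-1}$.

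In both cases one of $\pm\ve{y}$ is a certificate with positive integer coordinates. With the zeros filled in, its complexity is at most
$$n+d+\log\prod_{i=1}^d|y_i|\leq n+3d+(d-1)(B-2)\leq(n-1)B+2n+2,$$
as claimed.
\end{proof}

\section{Ruling out simpler certificates}

For integer certificates it is enough to force large coordinates. This is done by attaching a chain of variables to the example from the introduction.

\begin{lemma}\label{lowint}
In the integer format, $C(n,L)\geq(n-1)(B-3n-2)$ whenever $n\geq2$ and $B\geq5n$.
\end{lemma}

\begin{proof}
Let $N:=2^{B-3n}\geq4n$ and consider
$$Q=Ny^2-2yx_1+\sum_{i=2}^{n-1}(x_i-x_{i-1})^2.$$
Its matrix satisfies $B(M)\leq\beta(N)+3(n-1)\leq B$, and $Q=-N$ at the point $y=1$, $x_1=\dots=x_{n-1}=N$. Every integer certificate has $Ny^2<2yx_1$, hence $y\geq1$ and $x_1>N/2$. Furthermore,
$$\sum_{i=2}^{n-1}(x_i-x_{i-1})^2<2yx_1-Ny^2\leq x_1^2/N.$$
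By the Cauchy--Schwarz inequality, $|x_i-x_1|\leq x_1\sqrt{n/N}\leq x_1/2$. So each of the $n-1$ coordinates $x_i$ is at least $N/4$.
\end{proof}

This example is of no use for rational certificates, since $y=1/N$, $x_1=\dots=x_{n-1}=1$ is a short one. We need an obstruction that survives rescaling. It is provided by coordinates that are distinct but have ratios very close to $1$.

\begin{lemma}\label{cluster}
Let $H>0$, and let $w_i=p_i/q_i$, $1\leq i\leq\ell$, be distinct positive fractions in lowest terms with
$$\max_iw_i-\min_iw_i\leq\frac1H\,\min_iw_i.$$
Then $p_iq_i\geq H$ for all but at most one $i$. If all $q_i$ are powers of $2$, then even $p_i\geq H$ for all but at most one $i$. Consequently, in the fraction format and in the dyadic format, these numbers together cost at least $(\ell-1)\log H$ bits.
\end{lemma}

\begin{proof}
For $i\neq j$ we have $q_iq_j|w_i-w_j|\geq1$, and thus
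$$(p_iq_i)(p_jq_j)=w_iw_j(q_iq_j)^2\geq\frac{w_iw_j}{|w_i-w_j|^2}\geq H^2.$$
If $q_i\geq q_j$ are powers of $2$, then $1/q_i\leq|w_i-w_j|\leq w_i/H$, which means $p_i\geq H$. Finally, a positive number $p/q$ in lowest terms costs at least $\log(pq)$ bits in the fraction format. In the dyadic format it costs at least $\log p$ bits, because its integer part $h$ satisfies $p<(h+1)q\leq2^{\beta(h)}q$.
\end{proof}

To match Lemma \ref{upper}(a), we must force such coordinates with a matrix that spends only about $2\log H$ bits on its large entries. A term like $(x-Hy)^2$ already takes $3\log H$ bits, because of its off-diagonal entry. We avoid this loss by means of Sylvester's expansion into unit fractions \cite{Syl}, which moves almost all the bits to the diagonal. The correspondence between sums of unit fractions and singular semi-definite matrices with a star-shaped pattern is known from the theory of arithmetical structures on graphs, see \cite{CV}.

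\begin{lemma}\label{lowfrac}
In the fraction and dyadic formats, $C(n,L)\geq\frac12nB-\Oh(B\log n+n^2)$ for $n\geq2$.
\end{lemma}

\begin{proof}
The claim is trivial for bounded $n$, so let $n$ be large. Put $k:=\lceil\log n\rceil$ and $\ell:=n-k-2$, and let $T:=2^\tau$ with an integer $\tau\geq1$ to be chosen. Define
$$A_0:=T,\qquad N_j:=A_{j-1}+1,\quad A_j:=A_{j-1}N_j\quad(1\leq j\leq k),$$
and $N:=N_{k+1}:=A_k$. For $j\leq k$ we have $1/N_j=1/A_{j-1}-1/A_j$, as well as $A_j\geq A_{j-1}^2$ and $A_j+1\leq(A_{j-1}+1)^2$. It follows that
\begin{equation}\label{sylv}
\sum_{j=1}^{k+1}\frac1{N_j}=\frac1T,\qquad\prod_{j=1}^{k+1}N_j=\frac{N^2}T,\qquad2^k\tau\leq\log N\leq2^k(\tau+1).
\end{equation}
Take the $n$ variables $x,y_1,\dots,y_{k+1},w_1,\dots,w_\ell$, abbreviate $s:=y_{k+1}$ and $w_0:=x$, and let
$$Q=4T\sum_{j=1}^{k+1}N_j\Big(y_j-\frac x{N_j}\Big)^2+4\sum_{i=1}^\ell(w_i-w_{i-1}-s)^2-s^2.$$
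By (\ref{sylv}), the first term equals $4x^2+4T\sum_j(N_jy_j^2-2xy_j)$, so $Q$ has an integer matrix $M$. It is not copositive, as $Q=-1$ at $x=N$, $y_j=N/N_j$, $w_i=N+i$.

In any certificate, $s>0$ and each of the weighted squares in the two sums is less than $s^2$. In particular,
$$|s-x/N|<s/2\quad\text{and}\quad s/2<w_i-w_{i-1}<3s/2.$$
So $w_1,\dots,w_\ell$ are distinct, exceed $Ns/2$ and differ by at most $3ns/2$. By Lemma \ref{cluster} with $H=N/(3n)$, every rational certificate has complexity at least
\begin{equation}\label{sylvcost}
(n-k-3)\,\big(\log N-\log(3n)\big).
\end{equation}

It remains to choose $\tau$. The diagonal entry of $y_j$ is $4TN_j$, increased by $4\ell-1$ for $j=k+1$. The $k+1$ entries linking $x$ to the $y_j$ are $\Oh(T)$. There are $\Oh(n)$ further non-zero entries, and these are bounded. Using (\ref{sylv}) and $2^k\leq2n$, we find an absolute constant $\kappa$ with
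$$B(M)\leq2\log N+\Oh(k\tau+n)\leq(2^{k+1}+\kappa k)\,\tau+\kappa n.$$
Set $\tau:=\lfloor(B-\kappa n)/(2^{k+1}+\kappa k)\rfloor$. If $\tau<1$, then $B=\Oh(n)$ and the claim is trivial. Otherwise $B(M)\leq B$ and
$$\log N\geq2^k\tau\geq\tfrac12B-\Oh(Bk/n+n).$$
Inserting this into (\ref{sylvcost}) completes the proof.
\end{proof}

The mixed format allows a further saving, because a number slightly above an integer has a short numerator $r$. We have to make sure that no rescaling brings many coordinates into this position, unless it also makes them large. For this purpose Sylvester's rapidly growing denominators are replaced by denominators of nearly equal size.

Let $k,S$ be positive integers, and put $T:=S^2$, $K:=2^{k-1}(k-1)!$ and
$$N_j:=T+2j-1,\quad N_j':=T+2j\quad(1\leq j\leq k),\qquad P:=\prod_{j=1}^kN_j,\quad P':=\prod_{j=1}^kN_j'.$$

\begin{lemma}\label{gadget}
The integers $\gamma_j:=(-1)^{j-1}\binom{k-1}{j-1}$ satisfy
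\begin{equation}\label{gamma}
\sum_{j=1}^k\frac{\gamma_j}{N_j}=\frac KP.
\end{equation}
Moreover, there are positive integers $\alpha_j,\alpha_j'\leq2^k(2k+1)^{k+1}$, independent of $S$, such that the quadratic form
\begin{equation}\label{F1}
F:=\sum_{j=1}^k\alpha_jN_j\Big(y_j-\frac x{N_j}\Big)^2+\sum_{j=1}^k\alpha_j'N_j'\Big(v_j-\frac u{N_j'}\Big)^2+\frac{KP}{P'}\Big(u-\frac{SP'}P\,x\Big)^2
\end{equation}
is equal to
\begin{equation}\label{F2}
K\big((T+k)x^2-2Sxu+u^2\big)+\sum_{j=1}^k\alpha_j(N_jy_j^2-2xy_j)+\sum_{j=1}^k\alpha_j'(N_j'v_j^2-2uv_j).
\end{equation}
\end{lemma}

\begin{proof}
Regard $P$ and $P'$ as polynomials in $T$. The derivative of $P$ at its root $1-2j$ and the derivative of $P'$ at its root $-2j$ both equal $\prod_{1\leq i\leq k,\,i\neq j}(2i-2j)=K/\gamma_j$. Expanding into partial fractions therefore gives (\ref{gamma}), and also
\begin{equation}\label{pf}
\frac{KTP'}P=K(T+k)-\sum_{j=1}^k\frac{\alpha_j}{N_j},\qquad\frac{KP}{P'}=K-\sum_{j=1}^k\frac{\alpha_j'}{N_j'},
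\end{equation}
where
$$\alpha_j:=-\gamma_j\prod_{i=0}^k(2i-2j+1),\qquad\alpha_j':=-\gamma_j\prod_{i=1}^k(2i-2j-1).$$
Each of these two products consists of odd factors, exactly $j$ of which are negative. Hence $\alpha_j$ and $\alpha_j'$ are positive integers, and they obey the stated bound. By (\ref{pf}), the coefficients of $x^2$ and $u^2$ in (\ref{F1}) are $K(T+k)$ and $K$. The other coefficients visibly agree with (\ref{F2}).
\end{proof}

\begin{lemma}\label{lowmix}
In the mixed format, $C(n,L)\geq\frac12nB-\Oh(n^{2/3}B+n^2\log n)$ for $n\geq2$.
\end{lemma}

\begin{proof}
Again we may assume that $n$ is large. Let $k:=\lfloor n^{1/3}\rfloor-1$ and choose a prime $\rho$ with $k^2<\rho\leq2k^2$. We use the standard device of reducing a Vandermonde matrix modulo $\rho$: for $1\leq a\leq k^2$ and $0\leq j\leq k$, let $c_{aj}\in\{1,\dots,\rho-1\}$ be the residue of $a^j$. Then $c_{a0}=1$, and any $k+1$ rows of $(c_{aj})$ form a matrix that is invertible modulo $\rho$, hence over $\R$. All minors of $(c_{aj})$ are bounded in absolute value by
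$$E:=(k+1)!\,(2k^2)^{k+1}=2^{\Oh(k\log k)}.$$
We apply Lemma \ref{gadget} with $S=2^\tau\geq2E$, where the integer $\tau$ will be chosen at the end.

\medskip\noindent\emph{The matrix.}
To the variables of $F$ add a variable $s$ and variables $w_{a,i}$ for $1\leq a\leq k^2$, $1\leq i\leq k$. This makes $k^3+2k+3\leq n$ variables, and the remaining rows and columns of $M$ will be zero. With the abbreviations $y_0:=x$, $N_0:=1$ and $w_{a,0}:=\sum_{j=0}^kc_{aj}y_j$, let
$$Q=F+4\Big(s-\sum_{j=1}^k\gamma_jy_j\Big)^2+4\sum_{a=1}^{k^2}\sum_{i=1}^k(w_{a,i}-w_{a,i-1}-s)^2-s^2.$$
By (\ref{gamma}) and (\ref{F1}), we have $Q=-K^2$ at the non-negative point
$$x=P,\quad y_j=P/N_j,\quad u=SP',\quad v_j=SP'/N_j',\quad s=K,\quad w_{a,i}=w_{a,0}+iK.$$
So the matrix $M$ of $Q$ is not copositive, and by (\ref{F2}) it is an integer matrix.

Only $2k+2$ entries on or above the diagonal depend on $S$, and each has at most $\log T+\Oh(k\log k)$ bits. The other $\Oh(k^2)$ entries among the variables $x,u,s,y_j,v_j$ have $\Oh(k\log k)$ bits each. The rows of the $w_{a,i}$ contain $\Oh(k^3)$ non-zero entries in total, with $\Oh(\log k)$ bits each. Hence, for an absolute constant $\kappa$,
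\begin{equation}\label{mixbits}
B(M)\leq(4k+4)\,\tau+\kappa\,n\log n.
\end{equation}

\medskip\noindent\emph{The shape of a certificate.}
Fix a rational certificate. Then $s>0$, and each positively weighted square in $Q$, including those in (\ref{F1}), is less than $s^2$. As $\alpha_jN_j\geq S^2$, this gives
\begin{equation}\label{shape}
\Big|y_j-\frac x{N_j}\Big|<\frac sS,\qquad\Big|s-\sum_{j=1}^k\gamma_jy_j\Big|<\frac s2,\qquad\frac s2<w_{a,i}-w_{a,i-1}<\frac{3s}2.
\end{equation}
Since $\sum_j|\gamma_j|=2^{k-1}\leq S/4$, the first two inequalities and (\ref{gamma}) imply
\begin{equation}\label{scale}
\frac s4<\frac{Kx}P<2s.
\end{equation}
Call $w_{a,1},\dots,w_{a,k}$ the $a$th \emph{cluster}. Its members are distinct, differ by at most $3ks/2$, and satisfy
\begin{equation}\label{large}
w_{a,i}>w_{a,0}\geq x>\frac{Ps}{4K}.
\end{equation}
So Lemma \ref{cluster} applies to every cluster with $H:=P/(6kK)$. Put $\epsilon:=T^{-2}$. We claim that
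\begin{equation}\label{claim}
\text{at least $(k^2-k)(k-1)$ coordinates cost at least $\log(\epsilon H)$ bits each.}
\end{equation}

A positive number $w$ with integer part $h$ costs at least $\beta(h)\geq\log w$ bits. If $s\geq\epsilon$, then all $w_{a,i}$ exceed $\epsilon H$ by (\ref{large}), and (\ref{claim}) follows. From now on let $s<\epsilon$.

Call a number \emph{exceptional} if it is at least $1$ and its fractional part is less than $\epsilon$. A positive number $w=p/q$ in lowest terms that is not exceptional costs at least $\log(\epsilon pq)$ bits. Indeed, if $w<1$, then $r=p$. If $w\geq1$, then $r\geq\epsilon q$, and the cost is at least $\log(w\cdot\epsilon q\cdot q)$. By Lemma \ref{cluster}, a cluster without exceptional members thus has at least $k-1$ members of cost at least $\log(\epsilon H)$. So (\ref{claim}) will follow from the next step.

\medskip\noindent\emph{At most $k$ clusters have an exceptional member.}
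Suppose that $k+1$ clusters do. Pick an exceptional member of each, and let $\ve{h}\in\Z^{k+1}\setminus\{\ve{0}\}$ be the vector of their integer parts. Let $V$ be the invertible matrix formed by the corresponding rows of $(c_{aj})$, and let $\ve{y}:=(y_0,\dots,y_k)^T$. By (\ref{shape}), every coordinate of $V\ve{y}-\ve{h}$ has absolute value at most $3ks/2+\epsilon\leq3k\epsilon$.

Put $\Delta:=\det V$ and $(g_0,\dots,g_k)^T:=(\adj V)\ve{h}$, which is a non-zero integer vector. Multiplying $V\ve{y}-\ve{h}$ by $\adj V$ gives $|\Delta y_j-g_j|\leq3k(k+1)E\epsilon$. With the first inequality of (\ref{shape}) we obtain
\begin{equation}\label{g}
\Big|g_j-\frac{\Delta x}{N_j}\Big|\leq\big(3k(k+1)+1\big)E\epsilon\leq E^2\epsilon\qquad(0\leq j\leq k).
\end{equation}
As $N_j+1\leq2T$ and $T\geq4E^2$, it follows that $|N_jg_j-g_0|\leq2TE^2\epsilon<1$. By integrality, $g_j=g_0/N_j$ for all $j$, and in particular $g_0\neq0$. By (\ref{gamma}), the integer $\sum_{j=1}^k\gamma_jg_j$ equals $Kg_0/P$ and is therefore non-zero. On the other hand, (\ref{g}), (\ref{gamma}) and (\ref{scale}) give
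$$\Big|\sum_{j=1}^k\gamma_jg_j\Big|\leq|\Delta|\,\frac{Kx}P+2^{k-1}E^2\epsilon\leq2E\epsilon+2^{k-1}E^2\epsilon\leq E^3\epsilon<1.$$
This contradiction proves (\ref{claim}).

\medskip\noindent\emph{The choice of $\tau$.}
Set $\tau:=\lfloor(B-\kappa n\log n)/(4k+4)\rfloor$. If $2^\tau<2E$, then $B=\Oh(n\log n)$ and the lemma is trivial. Otherwise the construction applies, and $B(M)\leq B$ by (\ref{mixbits}). From $P\geq T^k$ we get
$$\log(\epsilon H)\geq2(k-2)\tau-\log(6kK)\geq\tfrac12B-\Oh(B/k+n\log n).$$
Since $(k^2-k)(k-1)=n-\Oh(n^{2/3})$, the lemma follows from (\ref{claim}).
\end{proof}

The upper and lower bounds can now be put together.

\begin{proof}[Proof of Thm.\ \ref{dim}]
The upper bounds are in Lemma \ref{upper}. The lower bounds are Lemmas \ref{lowfrac}, \ref{lowmix} and \ref{lowint}. In the case $B<5n$, which Lemma \ref{lowint} omits, we have $(n-1)B=\Oh(n^2)$ and there is nothing to prove.
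\end{proof}

\begin{proof}[Proof of Thm.\ \ref{main}]
For $n=1$ there is a certificate of complexity $2$, which obeys both upper bounds. Let $n\geq2$. On $t\geq0$, the function $t\,(L-t^2/2)$ is largest at $t=\sqrt{2L/3}$, so
$$nB=n\Big(L-\frac{n^2}2\Big)-\frac{n^2}2\leq\sqrt{\tfrac8{27}}\,L^{3/2}-\frac{n^2}2.$$
From $n^2\leq2L$ we get $\frac12n^2\log n\leq\frac12L\log L+\frac12L$. Moreover, $2n+2B+1=2L-n^2+n+1\leq2L$. Hence Lemma \ref{upper}(a) gives the upper bound in (i). The upper bound in (ii) follows from Lemma \ref{upper}(b), because $2n+2-B-n^2/2\leq3$.

For the lower bounds we may assume that $L$ is large, and we take $n:=\lfloor\sqrt{2L/3}\rfloor$. Then $B=\frac23L+\Oh(\sqrt L)$ and $nB=\sqrt{8/27}\,L^{3/2}+\Oh(L)$. The three error terms in Thm.\ \ref{dim} become $\Oh(L\log L)$, $\Oh(L^{4/3})$ and $\Oh(L)$, respectively.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[(a)]
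\item The improvement over \cite{Vil} is not confined to large $L$. For $L\geq4$ we have $\sqrt{8/27}\,L^{3/2}+3\leq L^{3/2}$, and $L\leq3$ forces $n=1$. So every non-copositive symmetric integer matrix has an integer certificate of complexity at most $L^{3/2}$.

\item Thm.\ \ref{dim} settles the question in Remark (c) of \cite{Vil}. If $n$ is of order $L^\delta$ with $0<\delta<\frac12$, then $C(n,L)=(\frac12+o(1))\,nL$ in each rational format. If $n/\sqrt L\to\theta\in(0,\sqrt2)$, then
$$C(n,L)=\Big(\frac\theta2-\frac{\theta^3}4+o(1)\Big)L^{3/2}.$$
Thus the order $L^{1+\delta}$ is tight for every $\delta\in(0,\frac12]$.

\item For fixed $n\geq2$ and $L\to\infty$, the ratio $C(n,L)/L$ tends to $n-1$ in the integer format. In the fraction and dyadic formats its limit points are $\frac n2+\Oh(\log n)$, and we do not know their exact values. Also, Lemma \ref{upper}(a) is an existence statement: its proof does not provide a polynomial-time method for shortening a given certificate to this length.
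\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{Cas} {\sc Cassels, J.W.S.}, \emph{Bounds for the least solutions of homogeneous quadratic equations}, Proc.\ Cambridge Philos.\ Soc., Vol.\ 51, pp.\ 262--264, 1955.

\bibitem{GN} {\sc Cassels, J.W.S.}, ``An Introduction to the Geometry of Numbers'', Springer, 1959.

\bibitem{CV} {\sc Corrales, H.} and {\sc Valencia, C.E.}, \emph{Arithmetical structures on graphs with connectivity one}, arXiv:1606.03726, 2016.

\bibitem{CHL} {\sc Cottle, R.W.}, {\sc Habetler, G.J.} and {\sc Lemke, C.E.}, \emph{On classes of copositive matrices}, Linear Algebra Appl., Vol.\ 3, pp.\ 295--310, 1970.

\bibitem{Dav} {\sc Davenport, H.}, \emph{Note on a theorem of Cassels}, Proc.\ Cambridge Philos.\ Soc., Vol.\ 53, pp.\ 539--540, 1957.

\bibitem{Fuk} {\sc Fukshansky, L.}, \emph{Heights and quadratic forms: on Cassels' theorem and its generalizations}, arXiv:1204.1938, 2012.

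\bibitem{MK} {\sc Murty, K.G.} and {\sc Kabadi, S.N.}, \emph{Some NP-complete problems in quadratic and nonlinear programming}, Math.\ Programming, Vol.\ 39, pp.\ 117--129, 1987.

\bibitem{Syl} {\sc Sylvester, J.J.}, \emph{On a point in the theory of vulgar fractions}, Amer.\ J.\ Math., Vol.\ 3, pp.\ 332--335, 1880.

\bibitem{Val} {\sc V\"aliaho, H.}, \emph{Almost copositive matrices}, Linear Algebra Appl., Vol.\ 116, pp.\ 121--134, 1989.

\bibitem{Vav} {\sc Vavasis, S.A.}, \emph{Quadratic programming is in NP}, Inform.\ Process.\ Lett., Vol.\ 36, pp.\ 73--77, 1990.

\bibitem{Vil} {\sc Vilkas, T.}, \emph{Integer matrices that are not copositive have certificates of less than quadratic complexity}, arXiv:1306.3867, 2013.

\end{thebibliography}

\end{document}
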